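# THE COUNT COMPLEXITY OF DIRECTION IN ADAPTIVELY BINNED FEED-FORWARD HAWKES PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The directional information in event counts depends on where the bins are placed. We determine, up to constant factors, how many bins are needed to orient a mean-matched feed-forward Hawkes pair with error at most 1/4. The bins may have arbitrary widths and are chosen from a stored record in $r$ adaptive rounds. The excitation mass is $a\le1/2$, and $\varepsilon$ is the event rate times the mean lag. The kernel, rescaled to unit mean, obeys fixed bounds on its height and second moment. For $\varepsilon\ge a$, the optimal number of bins has order $a^{-2}\min\{\varepsilon,1\}^{1-1/(2^r-1)}$. For fixed $r$ and $\varepsilon\le a^{2r}$, it has order $a^{-2-2/(3^r-1)}$. The known $a^{-4}$ cost of isolated fixed-width bins thus falls to $a^{-3}$ in one round and $a^{-9/4}$ in two, and no design does better. We also give the optimal order at every intermediate lag and for unlimited adaptivity. Adaptive polling of a live counter gains only a constant factor over the best fixed schedule. The lower bounds rest on a variance identity for adaptively refined Poisson counts and a bound on the cost of locating coincident events.

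## 1 INTRODUCTION

A bin count hides the order of its events, but an analyst can often decide where the bins fall. A counter can be read at chosen times. A database can return the number of records in a requested interval while withholding their timestamps. In these settings each count has a price, and early answers can guide later requests. We ask how many counts it takes to learn which of two streams excites the other.

Anonymous (2026) analyzes equal bins of fixed width $\Delta$ in a mean-matched feed-forward family with rate $\nu$, excitation mass $a$, and mean lag $\mu$. That paper finds two sources of directional information. Neighboring bins carry first-order information $2\mu^2/\Delta^3$ per unit time at coarse resolution. An isolated bin carries second-order information, through dispersion and a mixed cubic moment. Put $\varepsilon=\nu\mu$. With about one event per bin, the two local limits correspond to $a^{-2}\varepsilon^{-2}$ and $a^{-4}$ bins. The tests attaining them are optimal for the given bins. Whether the bins themselves are well chosen is a separate question.

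We find the optimal number of bins over all interval designs, for every number of rounds, up to constants. The results assume $a\le1/2$ and fixed bounds on the height and second moment of the rescaled kernel. Both costs can be improved by powers. First-order direction is carried by close pairs, and its exponent involves $2^r-1$. Second-order direction is carried by close triples, and its exponent involves $3^r-1$. Two simple refinement rules attain these orders. The main work is to prove that the cheaper of the two cannot be beaten by any design or test.

**Relation to existing work.** Inference from Hawkes counts usually treats the bins as given (Cheysson and Lang, 2022; Lambe et al., 2026). Third-order cumulants are an established source of direction (Achab et al., 2017), and Qiao et al. (2023) prove identifiability in the zero-lag model. Linkerhägner et al. (2026) bound the observation time needed for network recovery, which is a different resource. We know of no earlier lower bound for Hawkes direction over adaptively chosen bins.

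Several ingredients are classical. Splitting multiply occupied intervals is the idea behind tree collision resolution (Capetanakis, 1979). Doubly exponential schedules occur in parallel comparison, sparse recovery, and batched bandits (Valiant, 1975; Indyk et al., 2011; Perchet et al., 2016). Canonne and Gur (2017) study round hierarchies in property testing, and Driemel et al. (2025) study range-counting queries for worst-case geometric problems. The closest statistical work is that of Castro et al. (2014) on adaptive detection of correlations. Each of their measurements uses a fresh sample, whereas our queries refine one dependent path. We use standard Poisson calculus (Last and Penrose, 2017; Reitzner and Schulte, 2013) and Charlier orthogonality (see Zacharovas and Hwang, 2008). Our test statistics are simplified forms of the two tangents in Anonymous (2026). The contribution is the matching bounds and the tools that control data-dependent partitions.

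## 2 THE ADAPTIVE COUNT EXPERIMENT

We use the family of Anonymous (2026). Let $h$ be a probability density on $(0,\infty)$ and let $0<a\le1/2$. The forward stationary process has intensities

$$\lambda_1(t)=\nu,\qquad \lambda_2(t)=\nu(1-a)+a\int_{(-\infty,t)}h(t-s)\,dN_1(s).\tag{1}$$

Swapping the labels gives the reverse process. We assume throughout that, for a fixed constant $L\ge 1$,

$$\mu=\int uh(u)\,du,\qquad \|h\|_\infty\le L/\mu,\qquad \int u^2h(u)\,du\le L\mu^2.\tag{2}$$

Every exponential kernel satisfies (2) with $L=2$. We choose the time unit so that $\nu=1$ and $\mu=\varepsilon$.

A *design* fixes a horizon $T<\infty$ and places cuts in $(0,T]$ in successive rounds. The first round includes the cut $T$. After each round, the observer sees both streams' counts in every resulting cell of $[0,T)$. New cuts may fall anywhere and may depend on all earlier counts and an independent random seed. The seed, cuts, and counts form the *transcript*.

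For $r\in\{1,2,\dots,\infty\}$, let $Q_r$ be the least $Q$ for which an $r$-round design with at most $Q$ cells admits a test of direction with equal-prior error at most $1/4$. The parameters are known, and the horizon is free. An arbitrary interval query costs at most two cuts. The lower bounds therefore also cover overlapping intervals and different bins for the two streams.

Table 1: Optimal order of the number of cells, with constants depending only on $L$. Theorem 2 covers the remaining lags.

| Lag regime | One round | Two rounds | $r$ rounds | Unlimited |
|---|---|---|---|---|
| $\varepsilon\ge1$ | $a^{-2}$ | $a^{-2}$ | $a^{-2}$ | $a^{-2}$ |
| $a\le\varepsilon\le1$ | $a^{-2}$ | $a^{-2}\varepsilon^{2/3}$ | $a^{-2}\varepsilon^{1-1/(2^r-1)}$ | $a^{-2}\varepsilon$ |
| $\varepsilon\le\exp(-a^{-3})$ | $a^{-3}$ | $a^{-9/4}$ | $a^{-2-2/(3^r-1)}$ | $a^{-2}$ |

## 3 FIRST-ORDER DIRECTION FROM CLOSE PAIRS

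A *sieve of order $m$* uses nested grids of widths $w_1\ge\dots\ge w_r$. The first round observes the whole first grid. Round $i+1$ subdivides only those cells of grid $i$ that hold at least $m$ events. If a finest cell holds $m$ events, so do all its ancestors. The sieve therefore finds every such cell.

The *pair sieve* has $m=2$ and $w_r\asymp\varepsilon$. In its last round it also bisects each finest cell it creates. With left-half counts $X',Y'$ and right-half counts $X'',Y''$, it reports the sign of

$$D_2=\sum_{\text{finest cells}}(X'Y''-Y'X'').\tag{3}$$

**Theorem 1 (Optimal cost when the lag is resolvable).** *Assume (2), $a\le1/2$, and $\varepsilon\ge a$. For every $r\in\{1,2,\dots,\infty\}$,*

$$Q_r\asymp a^{-2}\min\{\varepsilon,1\}^{\,1-1/(2^r-1)}.\tag{4}$$

*The constants depend only on $L$.*

The exponent balances the costs of the rounds. A fraction of order $w_i^2$ of the horizon survives round $i$, so the next round costs about $Tw_i^2/w_{i+1}$ cuts. Matching the first-round cost $T/w_1$ gives $w_{i+1}\approx w_1w_i^2$, and hence $w_r\approx w_1^{2^r-1}$. The statistic needs a horizon of order $\varepsilon/a^2$. When $\varepsilon\ge1$, equal bins of width comparable to the lag are already optimal in order. Appendix B proves the upper bounds.

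## 4 SECOND-ORDER DIRECTION FROM CLOSE TRIPLES

At very short lags, separating a parent from its child is expensive. A parent with two children reveals direction without being separated. The *triple sieve* has $m=3$ and $w_r\asymp a$, and reports the sign of

$$D_3=\sum_{\text{finest cells}}XY(Y-X).\tag{5}$$

The summand is the cubic part of the mixed contrast in Anonymous (2026). Width $a$ is the scale at which true triples become as frequent as accidental ones. The balance condition is now $w_{i+1}\approx w_1w_i^3$.

The pair sieve remains a competitor. Below width $a$, true pairs outnumber accidental pairs, so refinement stops reducing the number of candidates. With about $q$ cuts per round and a horizon of order $1/a$, its widths follow

$$\ell_0=1,\qquad \ell_{i+1}=\frac{\ell_i\max\{\ell_i,a\}}{aq}.\tag{6}$$

For $\varepsilon\le a$, define

$$q_r=\max_{1\le j\le r}\big(\varepsilon a^{2^j-1}\big)^{-1/(2^j-1+r-j)}\quad(r<\infty),\qquad q_\infty=\frac1a+\log\frac1\varepsilon.\tag{7}$$

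For finite $r$, the choice $q=q_r$ gives $\ell_r=\varepsilon$.

**Theorem 2 (Optimal cost at short lags).** *Assume (2) and $\varepsilon\le a\le1/2$. For every $r\in\{1,2,\dots,\infty\}$,*

$$Q_r\asymp\min\big\{q_r,\ a^{-2-2/(3^r-1)}\big\}.\tag{8}$$

*The constants depend only on $L$ and $r$.*

For example, $Q_1\asymp\min\{1/(a\varepsilon),a^{-3}\}$ and $Q_\infty\asymp\min\{a^{-1}+\log(1/\varepsilon),a^{-2}\}$.

**Corollary 3 (The limit of improvement on the fourth-root law).** *Assume (2) and $a\le1/2$. If $r<\infty$ and $\varepsilon\le a^{2r}$, then*

$$Q_r\asymp a^{-2-2/(3^r-1)},\tag{9}$$

*with constants depending on $L$ and $r$. If $\varepsilon\le\exp(-a^{-3})$, then (9) holds for all $r\le\infty$ with constants depending only on $L$.*

At fixed bin width, the mixed moment improves a testing constant. Once the bins can be chosen, it improves the exponent.

Uniformity in $r$ also determines how much adaptivity is useful. For $a\le\varepsilon\le1/3$, coming within a large fixed factor of $Q_\infty$ takes $\log_2\log(1/\varepsilon)+O(1)$ rounds. For $\varepsilon\le\exp(-a^{-3})$, it takes $\log_3\log(1/a)+O(1)$ rounds.

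## 5 LOWER BOUNDS OVER ALL DESIGNS

A general design need not resemble a sieve. It can scan an enormous horizon, select unusual cells, and combine counts across unequal neighbors. Information computed for a fixed partition does not control this selection.

The proof has three parts. Appendix C shows that each cut isolates only a bounded amount of unusually dense Poisson data, and bounds how closely $r$ rounds can locate an $m$-fold coincidence. Appendices D and E reduce the testing problem to these quantities. The central step is the variance identity (19), which holds for data-dependent partitions. Appendix F shows that a design with too few cuts is unlikely to separate any short parent–child pair. Appendix G combines the bounds.

The gains from adaptivity require returning to intervals already counted. Call a design *live* if it chooses its cuts one at a time in increasing order, using only the counts to the left of its latest cut. Define $Q_{\rm live}$ as before.

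**Proposition 4 (Live polling).** *Assume (2) and $a\le1/2$. For every $\varepsilon>0$, $Q_{\rm live}\asymp Q_1$, with constants depending only on $L$.*

## 6 DISCUSSION

Two operations improve on fixed-width aggregation. Choosing the width matches a cell to the cluster that carries direction. Revisiting the record avoids spending fine cells where no such cluster can lie. Theorems 1 and 2 show that these operations exhaust the possible gain from interval counts, up to constants.

We do not identify the optimal constants, or their dependence on $r$ at intermediate lags. The cost is the number of cells, so elapsed time and the precision of the cuts are not charged. The lower bounds hold even when $h$ is known. The sieves use $a,\nu,\mu$, and $L$, but no other feature of the kernel. Unknown scales, self-excitation, and counts over sets other than intervals are not treated.

## A NOTATION AND POISSON IDENTITIES

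Constants $C$ depend only on $L$ unless a subscript indicates otherwise. Write $(n)_m$ for the falling factorial. Put $e_m(r)=1+m+\dots+m^{r-1}$, with $e_m(0)=0$ and $1/e_m(\infty)=0$.

Model (1) is a Poisson process of finite clusters (Hawkes and Oakes, 1974). Type-2 singletons arrive at rate $1-a$. For $k\ge0$, let $c_{s,u}$ consist of a type-1 parent at $s$ and type-2 children at $s+u_1,\dots,s+u_k$. These clusters have intensity $\pi_k\,ds\,h^{\otimes k}(du)$, where $\pi_k=e^{-a}a^k/k!$. Singletons of each type therefore arrive at rate at least $1/2$.

### A.1 Standard formulas

For a Poisson process $N$ with intensity $\Pi$, put $\nabla_c\varphi=\varphi(N+c)-\varphi(N)$. We use the following results from Last and Penrose (2017, Chapters 4, 18, and 19). The Mecke formula states that, for $f\ge0$,

$$\mathbb E\sum_{\text{distinct }c_1,\dots,c_m\in N}f(c,N)=\int\mathbb Ef(c,N+c_1+\dots+c_m)\,\Pi^{\otimes m}(dc).$$

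For square-integrable $\varphi$, the Fock identity and Poincaré inequality are

$$\operatorname{Var}\varphi=\sum_{l\ge1}\frac1{l!}\int(\mathbb E\nabla_{c_1}\cdots\nabla_{c_l}\varphi)^2\,d\Pi^{\otimes l}\le\int\mathbb E(\nabla_c\varphi)^2\,\Pi(dc).\tag{10}$$

For finite intensities $\Pi_\theta=(1-\theta)\Pi_0+\theta\Pi_1$ and bounded $\varphi$,

$$\frac{d}{d\theta}\mathbb E_\theta\varphi=\int\mathbb E_\theta\nabla_c\varphi\;(\Pi_1-\Pi_0)(dc).\tag{11}$$

### A.2 The reference process

Let $P=(P_1,P_2)$ consist of two independent Poisson processes of rate $1/2$. For a cell $B$, write $w$ for its width, $(x,y)$ for its counts, and $n=x+y$. For $\alpha\in\mathbb N_0^2$, set

$$R_\alpha(B)=\frac{(x)_{\alpha_1}(y)_{\alpha_2}}{(w/2)^{|\alpha|}},\qquad F_m(B)=\frac{(n)_m}{w^m}.$$

Then $R_\alpha\le2^{|\alpha|}F_{|\alpha|}$. Counting overlaps between two ordered tuples gives

$$R_\beta^2=\sum_{\gamma\le\beta}\binom\beta\gamma^2\gamma!\,(2/w)^{|\gamma|}R_{2\beta-\gamma}.\tag{12}$$

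Run a design on $P$ and fix its seed. A given transcript occurs exactly when its own cells have the recorded counts. Conditional on the transcript, the points in each cell are therefore independent and uniform.

It follows that if a later round creates $B'\subseteq B$, then $R_\alpha(B')$ and $F_m(B')$ have conditional means $R_\alpha(B)$ and $F_m(B)$. For first-round cells both means equal one. Hence

$$\mathbb E\sum_BwR_\alpha(B)=\mathbb E\sum_BwF_m(B)=T.\tag{13}$$

For a finite configuration $c$, let $c(B)\in\mathbb N_0^2$ be its counts in $B$. Put $R(c)=\prod_BR_{c(B)}(B)$, with the product over the final cells. Taking ratios of Poisson probabilities shows that, for every bounded function $\varphi$ of the transcript,

$$\mathbb E\varphi(P+c)=\mathbb E[\varphi(P)R(c)].\tag{14}$$

The labels of $P$, listed in time order, are independent of the event times. By including them in the seed, we may regard a design for $P$ as a design for an unlabeled Poisson process of rate one.

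## B PROOF OF THE UPPER BOUNDS

By symmetry it suffices to work under the forward law.

### B.1 Moments of the sieve statistics

Suppose $\varepsilon<1$. Take nominal widths $1=\ell_0\ge\ell_1\ge\dots\ge\ell_r$. For $m=2$ let $\ell_r=\varepsilon$. For $m=3$, which is used only when $\varepsilon\le a$, let $\ell_r=a$. Let $w_i$ be the integer power of two in $[4L\ell_i,8L\ell_i)$, and let $T$ be a multiple of $w_1$. The summands in (3) and (5) vanish on cells with fewer than $m$ events. Thus $D_m$ equals the corresponding sum over the entire finest grid.

For a fixed cell $B$ of width $w$, put $p(s)=\int_Bh(t-s)\,dt$. The cluster representation gives

$$\log\mathbb E(1+z_1)^X(1+z_2)^Y=(1-a)wz_2+\int\big[(1+z_1\mathbf 1_B(s))e^{ap(s)z_2}-1\big]ds.\tag{15}$$

Since $p\le1$ and $\int p=w$, the $j$th factorial cumulant of $n=X+Y$ is at most $(j+1)a^{j-1}w$. Consequently

$$\mathbb E(n)_j\le C_j\,w(w+a)^{j-1}.\tag{16}$$

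Now take $w=w_r$. By (2), one summand of $D_2$ has mean at least

$$a\int_0^{w/2}uh(u)\,du\ge a(\varepsilon-2L\varepsilon^2/w)\ge a\varepsilon/2.$$

For $D_3$, write $XY(Y-X)=X(Y)_2-Y(X)_2$. Equation (15) gives the mean

$$a^2\int_Bp^2+wa^2\int_{\mathbb R}p^2\ge a^2(w-2\varepsilon)\ge a^2w/2,$$

because $\int_B(1-p)\le\varepsilon$. In both cases $\mathbb ED_m\ge Ta^{m-1}/C$.

The statistic $D_m$ counts ordered $m$-tuples sharing a finest cell, with weights in $\{-1,0,1\}$. Adding a cluster $c$ of $k+1$ points changes it by at most $m\sum_{v\in c\cap[0,T)}(n_{B(v)}+k)_{m-1}$. Here $B(v)$ is the cell containing $v$. The polynomial $(n+k)_{m-1}$ vanishes for $n<m-1-k$, so (16) and $w\le8L$ give

$$\mathbb E\big[(n+k)_{m-1}^2\big]\le C(k+1)^4(w+a)^{(m-1-k)_+}.$$

Clusters of size $k+1$ arrive at rate at most $2a^k/k!$. Cauchy–Schwarz and (10) yield

$$\operatorname{Var}D_m\le CT\sum_{k\ge0}\frac{a^k}{k!}(k+1)^6(w+a)^{(m-1-k)_+}\le CT(w+a)^{m-1}.$$

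By Chebyshev's inequality, the sign error is at most $1/8$ for a horizon

$$T\asymp(\ell_r+a)^{m-1}/a^{2(m-1)}.$$

### B.2 Number of cuts

By (16), a cell of grid $i$ holds $m$ events with probability at most $Cw_i(w_i+a)^{m-1}$. The expected number of cuts is therefore at most

$$CT\sum_{i=0}^{r-1}\frac{\ell_i(\ell_i+a)^{m-1}}{\ell_{i+1}}.\tag{17}$$

Stop and guess if a round would take the total above eight times this bound. This gives a deterministic budget and adds at most $1/8$ to the error.

*Pairs with $a\le\varepsilon<1$, and triples.* Let $\eta$ be $\varepsilon$ or $a$, respectively. Put $\omega=\eta^{1/e_m(r)}$ and $\ell_i=\max\{\eta,2^{-i}\omega^{e_m(i)}\}$. End the sieve at the first index with $\ell_i=\eta$, which is finite and at most $r$. Before that index, $\ell_i^m/\ell_{i+1}\le2^{1-i}/\omega$. Since $\ell_i\ge a$, (17) is at most $CT/\omega$. This gives (4) and the second term of (8), uniformly in $r$.

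*Pairs with $\varepsilon\le a$.* Let $r$ be finite and $q=q_r$. The entry $j=r$ in (7) gives $aq\ge\varepsilon^{-1/(2^r-1)}>1$, so the sequence (6) decreases. Its maximum is attained by $\ell_i$ for the first $j\ge1$ steps and by $a$ afterwards. Switching at another index cannot increase the result. Thus

$$\ell_r=\max_{1\le j\le r}(aq)^{1-2^j}q^{j-r}=\varepsilon.$$

Each summand in (17) is at most $2aq$, and $T\asymp1/a$. The cost is at most $Crq_r$. For $r=\infty$, the widths $\ell_i=\max\{\varepsilon,2^{-i}\}$ give cost at most $Cq_\infty$.

*The case $\varepsilon\ge1$.* Use one round of cells of width $w=4L\varepsilon$, each bisected. Subtract the mean $w/2$ from every count in (3). The mean of $D_2$ is unchanged and is at least $Ta/C$. Each centered count has variance at most $Cw$. Adding a cluster $c$ changes $D_2$ by at most a sum over its points in the window, each term being $|c|$ plus the four absolute centered counts of that point's cell. Hence (10) gives $\operatorname{Var}D_2\le CTw$, and $T/w\asymp a^{-2}$ suffices. □

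## C DENSE CELLS AND THE COST OF SEARCH

Call a cell *dense* if $n>8w$. Define $\operatorname{Ent}(B)=n\log(n/w)-n+w\ge0$.

**Lemma 5 (Dense cells).** *Run any design with at most $Q$ cells on a Poisson process of rate one. The sum $\sum_B\operatorname{Ent}(B)$ never decreases under refinement, and its mean is at most $Q$. For $m\ge1$,*

$$\mathbb E\sum_{B\text{ dense}}wF_m(B)\le m^28^mQ.$$

*Proof.* Reveal the total count and then process the cuts one at a time. Initially, $\mathbb E\operatorname{Ent}\le\mathbb E(n-T)^2/T=1$. Suppose a cut takes a fraction $t$ of a cell with $n\ge1$ points. The count $n'$ in that part is conditionally binomial. The sum increases by

$$n\,\mathrm{KL}\big(\mathrm{Ber}(n'/n)\,\|\,\mathrm{Ber}(t)\big)\le\frac{(n'-nt)^2}{nt(1-t)},$$

and the right side has conditional mean one. Cutting an empty cell changes nothing. This proves the first assertion.

A dense cell has $\operatorname{Ent}\ge n$, so $\mathbb E\sum_{\rm dense}n\le Q$. For any other cell, $n^m-(n)_m\le\binom m2n^{m-1}$ and convexity give

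$$wF_m\ge w+m(n-w)-\tbinom m28^{m-1}.$$

By (13), the sums of $wF_m$ and of $w+m(n-w)$ over all cells both have mean $T$. Subtraction gives

$$\mathbb E\sum_{\rm dense}wF_m\le m\,\mathbb E\sum_{\rm dense}n+\tbinom m28^{m-1}Q\le m^28^mQ.\qquad\square$$

Define

$$\Lambda_m(\eta)=\sup\ \mathbb E\sum_B\min\{w,\eta\}F_m(B),$$

where the supremum is over all horizons and all $r$-round designs for $P$ with at most $3Q$ cells. By (14), this quantity controls how often a cut falls within distance $\eta$ after $m$ planted coincident points. For every $d>0$, we have $\Lambda_m(d)\le(1+d/\eta)\Lambda_m(\eta)$.

**Lemma 6 (Locating a coincidence).** *For $0<\eta\le1$ and $m\ge1$, $\Lambda_m(\eta)\le C^mQ$. For $m\in\{2,3\}$,*

$$\Lambda_m(\eta)\le CQ\,\eta^{1/e_m(r)}.$$

*Proof.* A cell that is not dense contributes at most $8^m$. Lemma 5 bounds the others, which proves the first claim.

Put $\omega=\eta^{1/e_m(r)}$. By the first claim we may assume $\omega\le1/8$, and in particular $r<\infty$. Let $\ell_0=1$ and $\ell_{i+1}=\omega\ell_i^m$, so that $\ell_r=\eta$. Call a cell *hot* after round $i$ if $F_m>m!\,\ell_i^{-m}$, and *cold* otherwise. Before round one, treat the window as a cold cell with $F_m=1$. Let $H_i$ be the expected sum of $wF_m$ over the hot cells after round $i$.

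The hot cells after round $i+1$ fall into three classes.

1. Those inside an earlier hot cell contribute at most $H_i$, by the conditional means in Appendix A.2.

2. Those inside a cold cell must have been created in this round, because the threshold increases. Each new cell there with $w\le\ell_{i+1}$ contributes at most $\ell_{i+1}m!\,\ell_i^{-m}=m!\,\omega$ in conditional mean.

3. The rest have $w>\ell_{i+1}$. Being hot then forces $n\ge m+1$ and $n/w>1/\ell_{i+1}\ge8$. Such a cell is dense and satisfies $F_m=F_{m+1}w/(n-m)\le(m+1)\ell_{i+1}F_{m+1}$. By Lemma 5, this class contributes at most $C\ell_{i+1}Q$.

At most $6Q$ cells are created over all rounds, and $\sum_{i\ge1}\ell_i\le2\omega$. Thus $H_{r-1}\le C\omega Q$.

Consider the final cells. Those inside hot cells of round $r-1$ contribute at most $H_{r-1}$ to $\Lambda_m(\eta)$. Each other cell contributes at most $\eta\,m!\,\ell_{r-1}^{-m}=m!\,\omega$ in conditional mean. □

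## D REDUCTION TO THE REFERENCE PROCESS

For a lag law $g$ and $k\ge1$, define the following function of a transcript of $P$:

$$S_k(g)=\int ds\int g^{\otimes k}(du)\Big\{R(c_{s,u})-1-\sum_{v\in c_{s,u}}\big(R(v)-1\big)\Big\}.$$

The integrand vanishes unless the cluster meets the window. Its expected absolute value is at most $2k+4$, so the integral converges in $L^1$.

Call a cluster with exactly one child a *pair*. The *collapsed process* moves the child of every pair to its parent's time and leaves the other clusters unchanged.

**Lemma 7 (Interpolation).** *For a design with $r$ rounds and at most $Q$ cells, the forward and reverse transcript laws satisfy*

$$\mathrm{TV}\le\sum_{k\ge1}\pi_k\sup\mathbb E|S_k(h)|.\tag{18}$$

*The supremum is over designs for $P$ with the same $r$ and $Q$. For the two collapsed processes, the sum starts at $k=2$.*

*Proof.* Restrict the two cluster intensities $\Pi_0,\Pi_1$ to clusters meeting the window. Both are then finite. Every $\Pi_\theta$ contains singletons of each type at rate at least $1/2$. Its event process can thus be written $P+W_\theta$ with independent summands. Given $W_\theta$, the original design is a design for $P$.

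For a test $0\le\varphi\le1$, equations (11) and (14) give

$$\frac d{d\theta}\mathbb E_\theta\varphi=\mathbb E[\varphi S],\qquad S=\int\{R(c)-1\}(\Pi_1-\Pi_0)(dc).$$

Since $\mathbb ES=0$, the derivative is at most $\mathbb E|S|/2$ in absolute value. The mean rates agree, so $\sum_{v\in c}(R(v)-1)$ integrates to zero against $\Pi_1-\Pi_0$. Subtracting it removes the singletons. It writes $S$, up to sign, as $\sum_k\pi_kS_k(h)$ minus its label-swapped version. Integrating over $\theta$ proves (18). Collapsing preserves the mean rates and makes the two pair intensities equal, so the term $k=1$ then cancels. □

**Lemma 8 (Moving the children).** *If $g$ has mean at most $\eta\le1$ and $m=k+1$, then*

$$\mathbb E|S_k(g)-S_k(\delta_0)|\le C^m\{\Lambda_m(\eta)+\eta\}.$$

*Proof.* The terms $R(v)-1$ have the same integral for both lag laws, by translation. Fix $u$ and put $d=\max_iu_i$. By (14), $\mathbb E|R(c_{s,u})-R(c_{s,0})|$ is at most twice the probability that the runs on $P+c_{s,u}$ and $P+c_{s,0}$ differ. They agree unless the second run has a cell boundary in $(s,s+d]$.

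Apply (14) to that event and integrate over $s$. The result is at most

$$d+\mathbb E\sum_B\min\{w,d\}R_{(1,k)}(B)\le d+2^m(1+d/\eta)\Lambda_m(\eta),$$

where the first $d$ accounts for $s<0$. Finally, the mean of $d$ under $g^{\otimes k}$ is at most $k\eta$. □

## E VARIANCE UNDER ADAPTIVE REFINEMENT

**Lemma 9 (Projected cluster scores).** *Let $g$ be a density on $(0,\infty)$ with $\|g\|_\infty\le L/\eta$ and $\int u^2g\le L\eta^2$. Put $\bar\eta=\min\{\eta,1\}$ and $m=k+1$. Every $r$-round design with at most $Q$ cells satisfies*

$$\mathbb ES_k(g)^2\le C^mm!\,\bar\eta^{-k}\{\Lambda_m(\bar\eta)+\bar\eta Q\}.$$

The proof occupies the rest of this appendix.

### E.1 Decomposition into blocks

Partition the lag vectors into $E_0=\{\max u_i\le\eta\}$ and $E_j=\{2^{j-1}\eta<\max u_i\le2^j\eta\}$ for $j\ge1$. Fix $j$ and put

$$\delta=2^{j+1}\eta,\qquad \kappa=\tfrac12\,g^{\otimes k}(E_j)\le2kL4^{-j}.$$

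Take two grids of mesh $\delta$, offset by $\delta/2$, and call their intervals *blocks*. Each parent time lies in the left half of a block of exactly one grid. If its lag vector is in $E_j$, the whole cluster lies in that block. This splits $S_k(g)$ into pieces indexed by $j$ and the grid. We bound one piece.

Let $\sigma$ be half of Lebesgue measure. For a block $I$, define

$$f(s,t)=2^m\,\mathbf 1\{s\in\text{left half of }I,\ (t_i-s)_{i\le k}\in E_j\}\prod_{i=1}^kg(t_i-s).$$

Its $\sigma^{\otimes m}$-mass is $\kappa\delta$. For $0\ne\alpha\le(1,k)$, let $f_\alpha$ be the $\sigma$-marginal that keeps $\alpha_1$ parent coordinates and $\alpha_2$ child coordinates. Then

$$\|f_\alpha\|_\infty\le2^{|\alpha|}(L/\eta)^{|\alpha|-1},\qquad \|f_\alpha\|_2^2\le\kappa\delta\|f_\alpha\|_\infty.$$

Let $U_I$ be the sum of $f$ over $s\in P_1$ and ordered $k$-tuples of distinct points of $P_2$. Set

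$$G_I=U_I-\kappa\delta-\int f_{(1,0)}\,d(P_1-\sigma)-k\int f_{(0,1)}\,d(P_2-\sigma).$$

By the Mecke formula and (14), our piece of $S_k(g)$ is the conditional mean of $\sum_IG_I$ given the transcript. The sum is over the blocks meeting $[0,T]$.

We now give the observer more information. Enlarge the window to the union of these blocks. Replace each cut, and the boundary $0$, by the endpoints of its block. *Open* that block by revealing its points. The enriched transcript determines the original one and uses the same rounds. It has at most $3Q$ cells, each of width at least $\delta$. Every cell is an opened block or a *closed* union of blocks.

The positions inside an opened block can be simulated from its counts and a seed. The cells and counts therefore have the law of an ordinary $r$-round design, to which $\Lambda_m$ applies. Let $Z$ be the conditional mean of $\sum_IG_I$ given the enriched transcript. By Jensen's inequality, it suffices to bound $\mathbb EZ^2$.

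### E.2 An exact identity

For $\rho=(\rho_1,\rho_2)$, define the polynomials

$$\psi(\rho)=\rho_1\rho_2^k-1-(\rho_1-1)-k(\rho_2-1),\qquad b_\alpha(\rho)=\frac{\rho^\alpha}{\alpha!}\{\partial^\alpha\psi(\rho)\}^2.$$

A hat replaces each monomial $\rho^\beta$ by $R_\beta(B)$. It gives an unbiased estimate when the intensities are $\rho_1\sigma$ and $\rho_2\sigma$.

Under those intensities, the mean of the difference of $G_I$ of order $\alpha\ne0$ is $\partial^\alpha\psi(\rho)f_\alpha$. An opened block contributes $G_I$ to $Z$. A closed cell contributes $\kappa w\hat\psi(B)$, whose difference of order $\alpha$ has mean $\kappa w(2/w)^{|\alpha|}\partial^\alpha\psi(\rho)$ on $B$. By (10), the contribution of a fixed cell has variance

$$V_B(\rho)=\sum_{\alpha\ne0}A_\alpha(B)b_\alpha(\rho),\qquad A_\alpha(B)=\begin{cases}\kappa^2w^2(2/w)^{|\alpha|},&B\text{ closed},\\ \|f_\alpha\|_2^2,&B\text{ opened}.\end{cases}$$

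We claim that, although the final cells depend on the data,

$$\mathbb EZ^2=\mathbb E\sum_B\widehat V_B=\mathbb E\sum_B\sum_{\alpha\ne0}A_\alpha(B)\,\hat b_\alpha(B).\tag{19}$$

First reveal the total counts. At this stage (19) holds because $\psi(1,1)=0$ and $\widehat V$ is unbiased. Then perform the cuts and openings one at a time. The current conditional mean $Z$ is a martingale.

Consider a step that splits $B$ into $B'$ and $B''$. Given the past, the points of $B$ are uniform. The conditional variance of the increment of $Z$ is thus a function of the counts $(x,y)$ of $B$. So is the conditional mean of $\widehat V_{B'}+\widehat V_{B''}-\widehat V_B$.

Hold the step fixed and average both functions over independent Poisson counts with means $\rho w/2$. Both averages equal $V_{B'}(\rho)+V_{B''}(\rho)-V_B(\rho)$. For the first function this is the law of total variance, and for the second it is unbiasedness. The equality holds for all positive $\rho$. Completeness of the Poisson family shows that the two functions coincide.

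The same argument applies to opening a block. The two sides of (19) therefore have equal increments, which proves the claim.

### E.3 Bounding the terms

Put

$$\Gamma=\sum_{l=2}^m\eta^{2-l}\,\mathbb E\sum_BF_{2m-l}(B).$$

If $|\alpha|=l\ge2$, then $b_\alpha=\binom k{\alpha_2}^2\alpha_2!\,\rho^{(2,2k)-\alpha}$. Hence $0\le\hat b_\alpha\le C^mm!\,F_{2m-l}$. Since $w\ge\delta\ge\eta$, both kinds of cell satisfy $A_\alpha\le C^m\kappa(\delta/\eta)\eta^{2-l}$. These terms contribute at most $C^mm!\,\kappa(\delta/\eta)\Gamma$ to (19).

The terms with $|\alpha|=1$ require cancellation, since the horizon is unrestricted. We have $b_\alpha(1,1)=0$, so (13) gives $\mathbb E\sum_Bw\hat b_\alpha=0$. Therefore

$$\mathbb E\sum_BA_\alpha\hat b_\alpha=\Big(\frac{\|f_\alpha\|_2^2}{\delta}-2\kappa^2\Big)\,\mathbb E\sum_{B\text{ closed}}(-w\hat b_\alpha).$$

The factor in parentheses lies in $[0,2\kappa]$, by Cauchy–Schwarz and the bound on $f_\alpha$.

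Up to a positive coefficient at most $k^2$, the polynomial $b_\alpha$ is $\rho^\alpha(\rho^\beta-1)^2$ with $|\beta|=k$. Its estimate is

$$R_\alpha\{(R'_\beta-1)^2-({R'_\beta}^2-R'_{2\beta})\},$$

where primes denote evaluation at the counts $(x,y)-\alpha$. The expression is zero if $R_\alpha=0$. Discard the nonnegative square, and use (12) and $R_\alpha R'_\gamma=R_{\alpha+\gamma}$. This gives

$$-w\hat b_\alpha\le k^2\sum_{0\ne\gamma\le\beta}\binom\beta\gamma^2\gamma!\,2^{|\gamma|}w^{1-|\gamma|}R_{\alpha+2\beta-\gamma}\le C^mm!\sum_{l=2}^m\eta^{2-l}F_{2m-l}.$$

Altogether, $\mathbb EZ^2\le C^mm!\,\kappa(\delta/\eta)\Gamma$.

Every cell has width at least $\bar\eta$, so $\mathbb E\sum_BF_i\le\Lambda_i(\bar\eta)/\bar\eta$. Use the first bound of Lemma 6 for $l<m$. Then

$$\Gamma\le\bar\eta^{-k}\{\Lambda_m(\bar\eta)+C^m\bar\eta Q\}.$$

Finally, $\kappa\delta/\eta\le4kL2^{-j}$. Minkowski's inequality over $j$ and the two grids proves Lemma 9. □

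## F COLLAPSING THE PAIRS

**Lemma 10 (Separating a pair).** *Let $\varepsilon\le a$ and consider a design with at most $Q$ cells. Under either orientation, collapsing the pairs changes the transcript with probability at most $CQ/q_\infty$. With $r<\infty$ rounds, this probability is also at most $C_rQ(1/q_r+a^3)$.*

*Proof.* Run the design on the collapsed process. The original pair lags $U$ are independent of this run. Call a pair at $s$ *separated* if a cell boundary lies in $(s,s+U]$. If no pair is separated, restoring the lags leaves the transcript unchanged. Pairs with $s<0$ contribute probability at most $a\varepsilon$.

*Arbitrary adaptivity.* Write the collapsed process as $P+W$. The Mecke formula and the calculation in Lemma 8 bound the expected number of separated pairs by

$$a\int\{u+4\Lambda_2(u)\}h(u)\,du\le CaQ.$$

For a second bound, add independent dummy points to the pair times to obtain a Poisson process of rate one. Reveal its cell counts. Put all other clusters, and the ordered sequence of true and dummy labels, into the seed. Lemma 5 then applies to this process.

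Suppose $\varepsilon\le e^{-4}$, and process the cuts one at a time. If any cell ever has $n/w>\varepsilon^{-1/2}$, the final entropy sum is at least $\frac12\log(1/\varepsilon)-1$. This has probability at most $4Q/\log(1/\varepsilon)$. Until that happens, each cut separates at most $\varepsilon^{-1/2}\mathbb EU=\sqrt\varepsilon$ pairs in conditional mean. The separation probability is thus at most $CQ/\log(1/\varepsilon)$. For $\varepsilon>e^{-4}$ this bound is trivial. The smaller of the two bounds is at most $CQ/q_\infty$.

*Finitely many rounds.* Condition on the clusters with at least two children and subtract their counts. Three independent Poisson processes remain, namely the two kinds of singleton and the collapsed pairs. Given the transcript, the pair intensity is constant on each cell.

Let $\mathsf p(x,y)$ be the count law of a fixed cell. The Mecke formula for singletons gives

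$$x\,\mathsf p(x,y)\ge\tfrac w2\,\mathsf p(x-1,y),\qquad y\,\mathsf p(x,y)\ge\tfrac w2\,\mathsf p(x,y-1).$$

The conditional pair intensity is $\pi_1\mathsf p(x-1,y-1)/\mathsf p(x,y)$, and a cell contains at most $n$ pairs. The intensity is therefore at most

$$\min\{an^2/w^2,\ n/w\}.\tag{20}$$

Take the sequence (6) with $q=q_r$, so that $\ell_r=\varepsilon$ and $\ell_1\le a^{1/(2^r-1)}$. Put $K=2^{r+2}$. Call a cell *crowded* after round $i\ge1$ if $n>3K(1+w/\ell_i)$.

In a crowded cell, one of the three processes has more than $K(1+w/\ell_i)$ points. Raise that process to rate one as above. The cell is dense for it, and its count $n'$ satisfies

$$wF_K\ge(n'/K)^Kw^{1-K}\ge\ell_i^{1-K}.$$

By Lemma 5 and Markov's inequality, the probability of any crowded cell is at most $C_rQ\ell_1^{K-1}\le C_rQa^3$.

For $1\le i<r$, call a cell *good* after round $i$ if it is not crowded and has width greater than $\ell_i$. A good cell has $n/w\le6K/\ell_i$. By (20) and (6), its conditional pair intensity is at most

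$$\frac{36K^2a}{\ell_i\max\{\ell_i,a\}}=\frac{36K^2}{q\ell_{i+1}}.$$

Before round one the intensity is at most $a=1/(q\ell_1)$, and we call the whole window good.

After round $i+1<r$, the cells of width at most $\ell_{i+1}$ have total length at most $Q\ell_{i+1}$. They are determined by the transcript through round $i$. The expected number of pairs that pass from a good cell into one of them is thus at most $36K^2Q/q$. Consequently every pair in the window lies in a good cell after round $r-1$, except with probability $C_rQ(1/q+a^3)$.

All final cuts are determined by that stage. Each separates at most $36K^2\,\mathbb EU/(q\ell_r)=36K^2/q$ pairs from good cells in conditional mean. Finally, $\varepsilon\le\ell_1$ gives $a\varepsilon\le1/q$. Adding these probabilities proves the lemma. □

## G PROOF OF THE LOWER BOUNDS

Equal-prior error at most $1/4$ requires total variation at least $1/2$.

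### G.1 Theorem 1

Let $\bar\varepsilon=\min\{\varepsilon,1\}\ge a$ and $\omega=\bar\varepsilon^{1/(2^r-1)}\ge\bar\varepsilon$. Apply Lemma 9 with $g=h$ and $\eta=\varepsilon$, followed by Lemma 6. This gives

$$\pi_1\mathbb E|S_1(h)|\le Ca\sqrt{Q\omega/\bar\varepsilon}.$$

Since $a^2/\bar\varepsilon\le a$, the higher terms satisfy

$$\sum_{k\ge2}\pi_k\sup\mathbb E|S_k(h)|\le\sqrt Q\sum_{k\ge2}\frac{C^k}{\sqrt{k!}}\Big(\frac{a^2}{\bar\varepsilon}\Big)^{k/2}\le Ca\sqrt Q.$$

Lemma 7 yields $\mathrm{TV}\le Ca\sqrt{Q\omega/\bar\varepsilon}$. Hence $Q\ge\bar\varepsilon/(Ca^2\omega)$, which is the lower bound in (4). □

### G.2 Theorem 2 and Corollary 3

Let $\omega=a^{2/(3^r-1)}\ge a$ and $z=Qa^2\omega\ge Qa^3$. Let $g$ be uniform on $(0,a)$. Both $g$ and $h$ have mean at most $a$. Apply Lemma 8 to both laws and Lemma 9 to $g$, always with $\eta=a$. Together with Lemma 6, they give

$$\pi_2\mathbb E|S_2(h)|\le Ca^2\{Q\omega+a^{-1}\sqrt{Q\omega}\}=C(z+\sqrt z)$$

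and

$$\sum_{k\ge3}\pi_k\sup\mathbb E|S_k(h)|\le\sum_{k\ge3}\frac{(Ca)^k}{k!}\big\{Q+\sqrt{k!\,Q}\;a^{-k/2}\big\}\le C\big(Qa^3+\sqrt{Qa^3}\big).$$

By Lemma 7, the collapsed transcripts are within $C(z+\sqrt z)$ in total variation. Lemma 10 restores the pairs under each orientation. Thus

$$\mathrm{TV}\le C_r\big(Q/q_r+z+\sqrt z\big).$$

This is below $1/2$ if $Q$ is a sufficiently small multiple of the right side of (8). Theorem 2 follows.

If $\varepsilon\le a^{2r}$, the entry $j=1$ in (7) gives $q_r\ge a^{-2-1/r}\ge a^{-2-2/(3^r-1)}$. This proves the first part of Corollary 3. If $\varepsilon\le\exp(-a^{-3})$, the first bound in Lemma 10 is at most $CQa^3\le Cz$ for every $r$. Then $\mathrm{TV}\le C(z+\sqrt z)$ uniformly in $r$. The cost of the triple sieve in Appendix B.2 is also uniform, which proves the second part. □

### G.3 Proposition 4

A one-round design can be run live, so $Q_{\rm live}\le Q_1$.

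Conversely, a live design fixes each cell before seeing any of its points. Under $P$, every cell therefore has conditional mean $F_m$ equal to one. The supremum defining $\Lambda_m(\eta)$, restricted to live designs, is at most $3Q\eta$. This is the bound of Lemma 6 for $r=1$. Conditioning on $W_\theta$ in Lemma 7 and rounding to blocks in Appendix E both preserve the class of live designs.

In the collapsed process, a separated pair in the window must reach the right endpoint of its own cell. Pair arrivals in a new cell are independent of the earlier transcript. The separation probability is therefore at most $(Q+1)a\varepsilon=(Q+1)/q_1$. The proofs in G.1 and G.2 now apply with $r=1$. □
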